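# Random Valid Bounds Find Clusters One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-Minimization (MM) algorithms such as Lloyd's $k$-means depend heavily on their initialization. Generalized MM (G-MM), due to Naderi et al., replaces the bound that touches the objective with a random valid bound, and in experiments it finds far better solutions. We prove that this advantage is real. Consider a mixture of $k$ Gaussians with equidistant means, distinct and comparable weights, and polylogarithmic separation. Started from a random partition of $n$ samples, G-MM isolates the components one at a time, in decreasing order of weight. It recovers all but $O(\log^3 n)$ of them in polynomially many iterations, using exactly $k$ centers and no seeding. From the same start, MM misses a third of the components even when the noise is very small. The proof shows that a uniformly random valid bound acts as a tempered E-step that sets its own temperature. The temperature rises whenever a center captures a component, and this keeps the other centers from following it.

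## 1. Introduction

Training a latent variable model usually means minimizing a non-convex function. The standard tools, including EM and Lloyd's algorithm, are MM methods. They repeatedly minimize an upper bound that touches the objective at the current solution, and they often stop at a poor local minimum.

Naderi et al. (2019) observed that the bound does not have to touch. Their G-MM framework accepts any bound that closes a fraction $\eta$ of the gap between the previous bound and the objective. Their most surprising finding is that a *random* choice among these bounds works well. On a mixture with 200 components, started from a random partition, it lowers the average $k$-means objective from 11.20 to 1.85. Lloyd's algorithm with $k$-means++ seeding reaches only 2.12. Their theory concerns stationarity, and does not say whether G-MM ever finds better solutions than MM.

We give a global analysis of G-MM with uniformly random bounds. For any model with finitely many latent values per example, we show that a random valid bound is governed by a Gibbs distribution and can be sampled exactly (Theorem 1). Our main result is that G-MM recovers almost all components of a Gaussian mixture from an uninformative start (Theorem 2). MM from the same start does not (Theorem 3). To our knowledge these are the first results that separate G-MM from MM in solution quality.

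### 1.1 Related Work

EM converges globally for symmetric mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017). With many components, randomly initialized EM can fail with high probability (Jin et al., 2016). Positive results therefore tend to assume a good initialization (Kumar & Kannan, 2010; Lu & Zhou, 2016) or to use more than $k$ centers (Dasgupta & Schulman, 2007; Zhou et al., 2025). Even with extra centers, gradient EM can fail on equidistant means at separation $d^{1/2-\epsilon}$ in dimension $d$ (Zhang et al., 2026). In one dimension, population EM with free weights converges globally but can need exponential time (Balanov & Bendory, 2026). Our guarantee uses $k$ centers, polynomial time and samples, and polylogarithmic separation. Spectral methods also solve well-separated instances (Vempala & Wang, 2004). Our question is what bound optimization can do without them.

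Deterministic annealing lowers the temperature of the E-step on a prescribed schedule (Rose et al., 1990; Ueda & Nakano, 1998). We use its classical observation that coincident centers split along the top principal direction. G-MM prescribes the cost instead of the temperature, which makes it a form of microcanonical annealing (Rose & Machta, 2019). The idea that a global constraint can force phase transitions to occur one at a time appears in the many-particle storage models of Dreyer et al. (2011).

Theorem 1 is a finite-sample form of the Gibbs conditioning principle (Csiszár, 1984). Valid bounds are solutions of a knapsack constraint, and polynomial-time sampling of knapsack solutions is already known (Dyer, 2003). What we need is the comparison with a product measure. Our use of sampling noise to leave unstable states follows the idea of Pemantle (1990).

## 2. Optimization with Random Bounds

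### 2.1 Bound Construction

Let $x_1,\dots,x_n\in\mathbb R^d$, and let $w=(w_1,\dots,w_k)$ be the centers. Each labeling $z\in\{1,\dots,k\}^n$ defines an upper bound $b_z$ on the $k$-means objective $F$:

$$b_z(w)=\frac1{2n}\sum_i|x_i-w_{z_i}|^2,\qquad F(w)=\min_z b_z(w).$$

**Algorithm 1 (G-MM with random bounds; Naderi et al., 2019).** Fix a progress coefficient $\eta\in(0,1]$. Let $w^0$ have all centers at the origin, and let $v_0=F(w^0)$. For $t=1,2,\dots$:

1. Draw $z^t$ uniformly from the *valid* labelings, those with $b_z(w^{t-1})\le v_{t-1}$.
2. Let $w^t$ be the centroids of $z^t$. The center of an empty cluster goes to the origin.
3. Let $b_t=b_{z^t}(w^t)$. Stop if the *gap* $b_t-F(w^t)$ is zero. Otherwise set $v_t=(1-\eta)b_t+\eta F(w^t)$.

Every bound touches $F$ at $w^0$, so $z^1$ is a uniformly random partition. The values $b_t$ decrease strictly, so the algorithm stops, and we keep $w^t$ fixed afterwards. The case $\eta=1$ is MM, that is, Lloyd's algorithm.

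### 2.2 The Temperature of a Random Bound

At fixed parameters, the bounds for $k$-means and for latent SVMs have the form $b(z)=\frac1n\sum_i\ell_i(z_i)$. The *Gibbs distribution* at temperature $\tau$ draws the labels independently, with probabilities $q_{ij}\propto e^{-\ell_i(j)/\tau}$. As $\tau$ goes from $0$ to $\infty$, the expectation of $b$ increases from the minimum of $b$ to its average over all labelings.

**Theorem 1.** *Let $n,k\ge2$, let the $\ell_i(j)$ be arbitrary reals, and let $v$ lie strictly between the minimum and the average of $b$. Let $U$ be uniform on $\{z:b(z)\le v\}$. Let $Q$ be the Gibbs distribution whose temperature $\tau$ satisfies $\mathbb E_Q\,b=v$. Then*

$$U(z)\le 8(nk)^6\,Q(z)\quad\text{for all }z,$$

*and rejection sampling from $Q$ produces an exact sample of $U$ in at most $8(nk)^6$ expected trials.*

For $\eta<1$ the theorem applies to every iteration after the first, because at its own centroids a labeling costs no more than the average labeling. We call $\tau$ the temperature of the iteration.

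## 3. Recovery Guarantees

Let $2\le k\le d$, and let $e_1,\dots,e_k$ be orthonormal. Each point picks a component $a$ with probability $\pi_a$ and equals $x_i=e_a+\sigma\xi_i$, where $\xi_i\sim N(0,I_d)$. The points are independent. We assume

$$\pi_1\le2\pi_k,\qquad \pi_a-\pi_{a+1}\ge\gamma>0\quad(a<k).$$

A mean is *covered* if some center lies within distance $0.1$ of it. All proofs are in the appendix.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose that*

$$0<\sigma\le\frac1{\log^4n},\qquad n\ge\Big(\frac d{\sigma\gamma}\Big)^{C_0},\qquad \frac1n\le\eta\le\frac1{\sqrt n}.$$

*Then, with probability at least $1-n^{-0.01}$, Algorithm 1 behaves as follows.*

1. *For $r=1,2,\dots,\lfloor k-\log^3n\rfloor$ in turn, and within $n^3$ iterations in total, it reaches a labeling in which each of the components $1,\dots,r$ is exactly one cluster.*
2. *For every $t\ge n^3$, and for the output, all but $C_0\log^3n$ means are covered, and*
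$$F(w^t)\le\min F+\frac{C_0\log^3n}{k}.$$

**Theorem 3.** *Keep the assumptions on the data, suppose also that $\sigma\le(d\log n)^{-5}$, and let $\eta=1$. With probability tending to one as $k\to\infty$, Algorithm 1 stops with at least $k/3$ means uncovered and with $F(w)\ge\min F+c$, where $c>0$ is an absolute constant.*

When $d$, $1/\sigma$ and $1/\gamma$ are polynomial in $k$, we may take $n$ polynomial in $k$. On the instances of Theorem 3, lowering the progress coefficient then reduces the number of missed components from $\Omega(k)$ to $O(\log^3k)$.

Theorem 2 does not give the exact optimum, since we do not control the last $\log^3n$ components. The weights must be distinct, although they may be polynomially close. We have not optimized the exponents, and the data sets and values of $\eta$ used by Naderi et al. lie outside our assumptions.

## 4. Why Random Bounds Help

The run divides into rounds. At the start of a round, $r$ *settled* centers own the $r$ heaviest components. The other centers form a *pool*. They nearly coincide, and they share the remaining points.

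**Selection.** Progress forces the pool to spread out, but a small $\eta$ makes it spread slowly. The centers line up along the top principal direction of the remaining data. The data are skewed in that direction, and the skew separates a single *leader* from the other centers, the *followers*. Sampling noise breaks the ties.

**Growth.** The leader moves toward the heaviest remaining component. At every iteration its displacement is multiplied by a larger factor than the differences among the followers. The followers therefore stay together.

**Capture.** Giving the component to the leader would lower the cost substantially. A random valid bound spends this saving on entropy, so the temperature rises. At the higher temperature the followers contract, while the settled centers stay in place. The system cools again once the leader owns its component.

The proof shows that in each round the temperature is $O(\log^{-3}n)$ during selection and exceeds $\log^{-2.5}n$ when capture begins. So G-MM does not follow a monotone annealing schedule. It reheats for every component that it finds.

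## 5. Conclusion

We proved that G-MM with uniformly random bounds recovers almost all components of a Gaussian mixture from a random partition, in a model where MM can lose a constant fraction. The benefit comes from measuring progress by the value of the bound, which lets the temperature respond to what the centers have found.

Three questions remain open: whether the last few components are recovered, which other arrangements of means allow the same behavior, and whether latent SVMs benefit in the same way. Theorem 1 already applies to the last of these.

# Appendix

## A. Proof of Theorem 1

Let $S(z)=n(v-b(z))/\tau$ and $\chi(t)=e^{-t}\mathbf 1\{t\ge0\}$. Since $Q(z)\propto e^{S(z)}$,

$$U(z)=\frac{Q(z)\,\chi(S(z))}{\mathbb E_Q\,\chi(S)}.\tag{1}$$

The sampler accepts $z\sim Q$ with probability $\chi(S(z))$. Both claims therefore follow from $\mathbb E_Q\chi(S)\ge1/(8(nk)^6)$.

First, $Q(S\ge0)\ge1/(nk)$. Among the nonnegative variables $\ell_i(z_i)-\min_j\ell_i(j)$, take the one with the largest mean. It vanishes with probability at least $1/k$. The sum of the others has at most $1-1/n$ times the total mean. By Markov's inequality, that sum is at most the total mean with probability at least $1/n$.

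Second, $Q(S<1)\ge1/(nk)$. Indeed $S=\sum_i(\log q_{iz_i}-\mathbb E\log q_{iz_i})$ has mean zero and variance at most $\sum_{i,j}q_{ij}\log^2q_{ij}\le 4nk/e^2$. Cantelli's inequality gives the claim.

Now draw $z,z'\sim Q$ independently, and put $\theta=1/(4(nk)^3)$. With probability at least $(nk)^{-2}-2nk\theta=(nk)^{-2}/2$, we have $S(z)\ge0$ and $S(z')<1$, and every label used has probability at least $\theta$. Change $z$ into $z'$ one coordinate at a time. Each change moves $S$ by at most $\log(1/\theta)$, so the last labeling on this path with $S\ge0$ has $\chi(S)\ge\theta$. All $n+1$ labelings on the path have law $Q$. Hence

$$\mathbb E_Q\chi(S)\ge\frac{\theta}{2(nk)^2(n+1)}\ge\frac1{8(nk)^6}.\qquad\blacksquare$$

## B. Proof of Theorem 2

### B.1 Conventions

Put $L=\log n$, $s=n^{-1/2}$ and $\Lambda=d/(\sigma\gamma)$. Note that $k,L\le\Lambda$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\tilde O(A)$ for a quantity of size at most $\Lambda^CA$, and $A\simeq B$ when each is $\tilde O$ of the other. We choose $C_0$ last, so that $n$ is large and every factor $\tilde O(1)$ below is at most $n^{0.001}$. *Negligible* means $n^{-\omega(1)}$.

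At a given iteration, $z$ is the labeling, $w$ its centroids, $b=b_z(w)$, $v$ the threshold, and $\tau$ the temperature of the next draw. Primes on state variables refer to the next iteration. The *score* of center $j$ is $\phi_j(x)=w_j\cdot x-|w_j|^2/2$, so the Gibbs weights are $q_j(x)=e^{\phi_j(x)/\tau}/Z(x)$, where $Z(x)$ normalizes them. A soft assignment $q$ has cost $\mathcal E(q)=\frac1{2n}\sum_{i,j} q_{ij}|x_i-w_j|^2$. The Gibbs cost increases with the temperature and equals $v$ at $\tau$.

Let $\|w\|=\sum_{a\le k}|w\cdot e_a|+\sqrt d\,|w_{\rm out}|$, where $w_{\rm out}$ is the part of $w$ orthogonal to all $e_a$. With probability $1-O(1/n)$ the sample has the following properties.

- **(D1)** $|x_i|=\tilde O(1)$, and $|\xi_i\cdot w|\le C\sqrt L\,\|w\|$ for all $i$ and $w$.
- **(D2)** On each component, the empirical and population moments of order at most three differ by $\tilde O(s)$. This also holds, uniformly, after weighting by any Gibbs weight or by the indicator of any polyhedron with at most $k$ facets.
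- **(D3)** Disjoint nonempty sets of points have distinct centroids.

Property (D1) follows from Gaussian tail bounds, and (D3) holds almost surely. For polyhedra, (D2) follows from truncation and the Vapnik–Chervonenkis inequality, since their VC dimension is $O(dk\log k)$. A Gibbs weight is an average of such indicators: it is the probability that $j$ maximizes $\phi_j(x)/\tau$ plus independent Gumbel noise.

By Hoeffding's inequality and Theorem 1, except with negligible probability,

$$\frac1n\sum_i\big(\mathbf 1\{z_i'=j\}-q_j(x_i)\big)\,(1,x_i)=\tilde O(s)\quad\text{for all }j.\tag{2}$$

We condition each draw on avoiding its negligible events. This has a negligible effect on the first $n^3$ iterations and on the moments computed below.

Let $\Phi(y)$ be the mean of the points under the weights $e^{y\cdot x_i/\tau}/Z(x_i)$. The Jacobian of $\Phi$ is the covariance under these weights, divided by $\tau$. If center $j$ has Gibbs mass $\frac1n\sum_iq_j(x_i)\simeq1$, then (2) gives

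$$w_j'=\Phi(w_j)+\tilde O(s).\tag{3}$$

We use two published results.

- *Berry–Esseen* (Bentkus, 2005). If independent centered vectors $V_i\in\mathbb R^p$ have a sum with identity covariance, then the probability that the sum lies in a convex set is within $Cp^{1/4}\sum_i\mathbb E|V_i|^3$ of the standard Gaussian value.
- *Brascamp–Lieb* (1976). A Gaussian with covariance $\sigma^2I$, reweighted by a log-concave function, has covariance at most $\sigma^2I$.

**Rounds.** Fix $r$ and let $m=k-r$. Centers and components with index at most $r$ are *settled*, and the rest form the *pool*. We rename centers freely. Let $M$ be the fraction of points in pool components, and let $p_a\asymp1/m$, for $1\le a\le m$, be the normalized weights of those components.

An assignment is *$r$-exact* if it gives each settled component to its own center and all other points to pool centers. Let $F_r$ be the cost of the partition into the $r$ settled components and one further cluster, at its centroids. Every $r$-exact labeling has $b\le F_r$.

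Let $Y_j$ be the displacement of pool center $j$ from the average of the pool centers, and let $|Y|^2=\sum_j|Y_j|^2$. An *$r$-start* is an $r$-exact labeling with no empty cluster and $|Y|\le n^{-0.37}$. The initial random partition is a $0$-start.

**Proposition.** *If $m\ge L^3$, an $r$-start leads to an $(r+1)$-start with probability at least $1-k^2n^{-0.02}$. Along the way the gap is positive, and it is at least $n^{-1.1}$ in one of any two consecutive iterations.*

We prove this in B.3–B.5. The value $b$ starts at $\tilde O(1)$ and falls by at least $\eta$ times the gap. So the gap bound shows that each stage below ends, and that all rounds together take at most $n^3$ iterations.

### B.2 Three Lemmas

For a probability vector $p$, let $K(p)=\operatorname{diag}(p)-pp^\top$, and let $\lambda(p)$ be its top eigenvalue.

**Lemma 1.** *Let $m$ be large, $p_a\asymp1/m$, and $0<p_1-p_2\le2(p_1-p_a)$ for all $a\ge2$. Then $\lambda(p)\asymp1/m$, with eigenvector $u=e_1-\sum_{a\ge2}\nu_ae_a$ for a probability vector $\nu$. We have $\nu_a\le1-c$ for $a>2$, and $p_1-p_2=O((1-\nu_2)/m)$. The spectral gap, every $\nu_a$, and the third central moment of $u$ under $p$ are all at least $c(p_1-p_2)$.*

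*Proof.* The equation $\sum_ap_a/(p_a-\lambda)=0$ has a root between $\max_{a\ge2}p_a$ and $p_1$. The vector $u_a\propto p_a/(p_a-\lambda)$ is then an eigenvector whose entries sum to zero. By interlacing, all other eigenvalues are at most $\max_{a\ge2}p_a$.

Put $\bar u=p\cdot u$. The eigenvalue equation $\lambda u_a=p_a(u_a-\bar u)$ gives $p_1-\lambda=p_1\bar u$ and $\lambda-p_a=p_a\bar u/\nu_a\ge p_a\bar u$. Hence $\lambda-p_a\asymp p_1-p_a$, which bounds the spectral gap, and

$$\nu_a\asymp\nu_2\,\frac{p_1-p_2}{p_1-p_a}.$$

In particular $\nu_a=O(\nu_2)$ and $\nu_2\ge c/m$, which gives both bounds on $\nu_a$. The bound on $p_1-p_2$ is trivial if $\nu_2\le1/2$, and otherwise follows from $1-\nu_2\ge\nu_3$. Finally $\bar u=\sum_{a\ge2}\nu_a(p_1-p_a)=O((1-\nu_2)/m)$, so

$$\sum_ap_a(u_a-\bar u)^3=\lambda\sum_{a\ge2}\nu_a(1+\nu_a)(1-\nu_a-2\bar u)\ge c\lambda(1-\nu_2).\qquad\blacksquare$$

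All centers below satisfy $\|w_j\|\le2$. By (D1), all scores are then $O(1)$, so $v\ge b-O(s)$. Call the centers *$r$-separated* if, at every point, each label allowed by $r$-exactness outscores each forbidden label by a constant.

Write $q^\tau$ for the Gibbs assignment restricted to allowed labels, and $q^\infty$ for the uniform one. For $r$-separated centers, the restriction can only lower the cost. If also $\tau\le L^{-1.1}$, the forbidden labels have weight $\tau n^{-\omega(1)}$. The next labeling is then $r$-exact by Theorem 1, and we may compute $\Phi$ from pool points and pool centers alone.

For $r$-separated centers with no empty cluster,

$$b\ge\mathcal E(q^\infty)-|Y|^2.\tag{4}$$

To see this, replace each pool label of $z$ by a uniform pool label. Since the $w_j$ are centroids, the cost rises by an amount in $[0,|Y|^2]$. By separation the result costs at least $\mathcal E(q^\infty)$, with equality if $z$ is $r$-exact.

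For an $r$-exact assignment, let $I(q)=\frac1n\sum_i\mathrm{KL}(q_i\,\|\,q_i^\infty)$. Among these assignments, $q^\tau$ minimizes $\mathcal E+\tau I$. Put $h=|Y|/\tau$. If $h\le n^{-0.02}$, then $I(q^\tau)$ is comparable to the average variance of $\phi_j(x_i)/\tau$ over a uniform allowed label $j$. The pool points have covariance at least $\sigma^2I/2$, so

$$I(q^\tau)\simeq h^2.\tag{5}$$

**Lemma 2.** *Suppose the centers are $r$-separated, no cluster is empty, $|Y|\le n^{-0.04}$ and $\tau\le L^{-1.1}$. Let $s\le\epsilon\le n^{-0.03}$. Let $q$ be $r$-exact, with $I(q)\le n^{-0.06}$ and $\mathcal E(q)\le b+\tilde O(\epsilon|Y|)$. Then $h\le n^{-0.02}$ and*

$$\sqrt{I(q^\tau)}\le\sqrt{I(q)}+\tilde O(\epsilon).$$

*In particular, $h$ and $|Y'|$ are $\tilde O(|Y|+s)$, and the new pool clusters have nearly equal sizes.*

*Proof.* We have $F(w)\ge\mathcal E(q)-\tilde O(|Y|)$ and $\eta\le s$, so $v\ge\mathcal E(q)-\tilde O(\epsilon|Y|)$. For any $\tau_1\in[\tau,L^{-1.1}]$ we have $\mathcal E(q^{\tau_1})\ge v-\tau_1n^{-10}$. The minimizing property of $q^{\tau_1}$ therefore gives

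$$I(q^{\tau_1})\le I(q)+\tilde O(\epsilon|Y|/\tau_1)+n^{-10}.$$

By (5) this inequality fails at $\tau_1=n^{0.02}|Y|$, so $\tau$ exceeds that value. Now take $\tau_1=\tau$ and use (5) again. For the last claim, take $q=q^\infty$ and $\epsilon=|Y|+s$, as (4) permits, and apply (2). $\blacksquare$

**Lemma 3.** *Let $\rho=n^{-0.06}$ and $\beta\ge1/n$. Let $Z_t$ be an adapted process with $|Z_t|\le2$. Suppose that, before a stopping time $T$,*

$$Z_{t+1}=(1+\epsilon_t)(A_tZ_t+N_t),$$

*where $A_t\in[1+\rho,\tilde O(1)]$ is known at time $t$, $|\epsilon_t|\le\rho/10$, $|N_t|=\tilde O(\beta)$, $|\mathbb E_tN_t|\le n^{-0.04}\beta$ and $\mathbb E_tN_t^2\simeq\beta^2$. Then $\Pr(T>n^{0.15})\le n^{-0.02}$.*

*Proof.* Before $T$,

$$\mathbb E_tZ_{t+1}^2\ge(1-\tfrac\rho{10})^2\Big[(1-\tfrac\rho2)A_t^2Z_t^2-\tfrac2\rho(\mathbb E_tN_t)^2+\mathbb E_tN_t^2\Big]\ge Z_t^2+\beta^2/\tilde O(1).$$

Let $R=\tilde O(\beta/\rho)$ be $4/\rho$ times the upper bound on $|N_t|$. By optional stopping, the expected time until $T$ occurs or $|Z_t|\ge R$ is $\tilde O(\rho^{-2})=\tilde O(n^{0.12})$. Once $|Z_t|\ge R$, it grows by a factor of at least $1+\rho/2$ per step, so $T$ occurs within $O(L/\rho)$ more steps. Markov's inequality finishes the proof. $\blacksquare$

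### B.3 Selection

Let $\bar x$, $\Sigma$ and $\mathcal T$ be the empirical mean, covariance and third central moment tensor of the pool points. Then $\Sigma=\sigma^2I+K(p)+\tilde O(s)$. By Lemma 1, its top eigenvalue $\hat\lambda$ is $O(L^{-3})$, its spectral gap is $\simeq1$, and its top unit eigenvector is $\hat u=u/|u|+\tilde O(s)$. Gaussian noise does not change third central moments, so $\kappa=\mathcal T[\hat u,\hat u,\hat u]$ is positive and $\kappa\simeq1$. Put $\theta_j=\hat u\cdot Y_j$ and $\langle Y,\Sigma Y\rangle=\sum_jY_j^\top\Sigma Y_j$.

Throughout this stage $z$ is $r$-exact and $|Y|\le n^{-0.04}$. By (D1) the centers are then $r$-separated, and by (D3) $Y\ne0$.

**Temperature.** We have $\mathcal E(q^\infty)\ge F_r+M|Y|^2/(2m)$. At $\tau_1=C\hat\lambda$, expanding the Gibbs weights gives

$$\mathcal E(q^\infty)-\mathcal E(q^{\tau_1})=O\big(M\hat\lambda|Y|^2/(m\tau_1)\big).$$

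For large $C$ this implies $\mathcal E(q^{\tau_1})>F_r\ge v$. So $\tau=O(L^{-3})$, the next labeling is $r$-exact, and Lemma 2 applies.

**Gap.** Take $\tau_1=n^{0.02}|Y|$. By (4), (5) and the minimizing property of $q^{\tau_1}$,

$$b-F(w)\ge\tau_1I(q^{\tau_1})-|Y|^2\ge n^{-0.03}|Y|.$$

Also $\eta(b-F(w))\le\mathcal E(q^\infty)-b_{z'}(w)=O(|Y|(|Y|+|Y'|))$. Hence $|Y|+|Y'|\ge cn^{-1.03}$, which gives the required gap bound.

**Slow spreading.** After the first step, $F_r-b\asymp M|Y|^2/m$. Since $b$ decreases, $|Y|$ never falls below a constant fraction of an earlier value. By (2), Lemma 2 applies with $\epsilon=s$ and with $q$ the restricted Gibbs assignment of the previous iteration. So $\sqrt I$ grows by at most $\tilde O(s)$ per step.

Let $\delta$ be $\delta_1=n^{-0.3}$ or $\delta_2=n^{-0.05}$. The step at which $|Y|$ first reaches $\delta$ has $h=\tilde O(\delta)$. For the next $n^{0.18}$ iterations it follows that

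$$|Y|\simeq h\simeq\delta.\tag{6}$$

**One step.** Since $\sum_jY_j=0$, the normalizer $Z(x)$ equals $m(1+\tilde O(h^2))$ times the exponential weight of the average pool center. Expand the covariance in the Jacobian of $\Phi$, and integrate from $w_l$ to $w_j$. This gives

$$\tau\big(\Phi(w_j)-\Phi(w_l)\big)=\Big(\Sigma+\frac{\mathcal T[Y_j+Y_l]}{2\tau}+\tilde O(h^2)\Big)(Y_j-Y_l).\tag{7}$$

To break ties we need to know that the validity constraint does not bias the sampling noise.

**Lemma 4.** *Assume (6), and let $j\ne l$ satisfy $\hat\lambda(\theta_j-\theta_l)^2\le\langle Y,\Sigma Y\rangle$. Then $N=\theta_j'-\theta_l'-\hat u\cdot(\Phi(w_j)-\Phi(w_l))$ satisfies $|N|=\tilde O(s)$, $|\mathbb EN|=\tilde O(n^{-0.05}s)$ and $\mathbb EN^2\simeq s^2$.*

*Proof.* By (2), $N=\Xi+\tilde O(s^2)$, where $\Xi=\Xi_j-\Xi_l$ and

$$\Xi_j=\frac{\sum_i(\mathbf 1\{z'_i=j\}-q_j(x_i))\,\hat u\cdot(x_i-\Phi(w_j))}{\sum_iq_j(x_i)}.$$

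Under $Q$, the pair $(\Xi,S)$, with $S$ as in (1), is a sum of independent centered vectors. Apart from labels of negligible probability, a pool point contributes $Y_{z_i'}\cdot(x_i-\bar x)/\tau+\tilde O(h^2)$ to $S$. Therefore

$$\operatorname{Var}\Xi\sim\frac{2m\hat\lambda}{Mn},\qquad \operatorname{Var}S\sim\frac{Mn\langle Y,\Sigma Y\rangle}{m\tau^2},\qquad \operatorname{Corr}(\Xi,S)^2=\frac{\hat\lambda(\theta_j-\theta_l)^2}{2\langle Y,\Sigma Y\rangle}+o(1)\le0.6 .$$

By the Berry–Esseen bound, rectangle probabilities are within $\tilde O(s)$ of those of a Gaussian pair with the same covariance.

Now $\chi(S)=\int_0^\infty e^{-t}\mathbf 1\{0\le S\le t\}\,dt$, and its Gaussian expectation is $\simeq s/h$. By (1), the distribution function of $\Xi$ under $U$ is within $\tilde O(h)$ of its distribution function under the Gaussian law reweighted by $\chi(S)$.

Under that law, $\Xi=aS+\Xi_0$ with $a=\tilde O(s^2/h)$. Here $S$ has an exponential tail, and $\Xi_0$ is an independent centered Gaussian with variance $\simeq s^2$. Both laws of $\Xi$ have negligible tails beyond $\tilde O(s)$. So $\mathbb E_U\Xi=\tilde O(sh+s^2/h)$ and $\mathbb E_U\Xi^2\simeq s^2$. $\blacksquare$

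**Alignment.** Start when $|Y|$ first reaches $\delta_1$. By (3) and (7), $Y_j'=\Sigma Y_j/\tau+\tilde O(|Y|^2+s)$. Let $T$ be the first time that $\sum_j\theta_j^2>\sigma^2|Y|^2/(4\hat\lambda)$.

Fix a pair $j\ne l$. Before $T$, Lemma 4 applies to this pair, and $\hat\lambda|Y|/|\Sigma Y|\ge1+1/\tilde O(1)$. The nonlinear terms of (7) are $\tilde O(\delta_1^2)=\tilde O(n^{-0.1}s)$. So Lemma 3 applies with $Z=(\theta_j-\theta_l)/|Y|$, $A=\hat\lambda|Y|/|\Sigma Y|$ and $\beta=s/\delta_1$. Except with probability $n^{-0.02}$, the time $T$ comes within $n^{0.15}$ steps.

At time $T$, the ratio of the part of $Y$ orthogonal to $\hat u$ to the part along $\hat u$ is $\tilde O(1)$. Each later step multiplies this ratio by at most $1-1/\tilde O(1)$ and adds $\tilde O(|Y|+s/|Y|)$. After $\tilde O(1)$ steps it is below $n^{-0.04}$, and it stays there for the rest of the stage.

**A single leader.** Start when $|Y|$ first reaches $\delta=\delta_2$. Put $W=\max_j\theta_j-\min_j\theta_j\simeq\delta$. For a pair $j,l$, let $a_\parallel$ and $a_\perp$ be the lengths of the parts of $(Y_j-Y_l)/W$ along and orthogonal to $\hat u$. By (7), for some $g\simeq1$,

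$$a_\parallel'=a_\parallel+\tilde O(\delta(a_\parallel+a_\perp)+s/\delta),\qquad a_\perp'\le(1-g)a_\perp+\tilde O(\delta(a_\parallel+a_\perp)+s/\delta).$$

For a sufficiently large $R=\tilde O(1)$, the positive part of $a_\perp-R\delta a_\parallel$ therefore contracts by $1-g/2$, up to an error $\tilde O(s/\delta)$. After $\tilde O(1)$ steps, $a_\perp=\tilde O(\delta a_\parallel+s/\delta)$ for all pairs. Then (7) becomes

$$\theta_j'-\theta_l'=\frac{\hat\lambda}\tau\Big(1+\frac{\kappa(\theta_j+\theta_l)}{2\hat\lambda\tau}+\tilde O(\delta^2)\Big)(\theta_j-\theta_l)+\tilde O(\delta s)+N.\tag{8}$$

Only $N=\tilde O(s)$ depends on the new draw. In particular, the order of the $\theta_j$ is preserved up to $\tilde O(s)$.

Put $\bar\theta_j=(\theta_j-\min_l\theta_l)/W\in[0,1]$ and $\rho_t=\kappa W/(2\hat\lambda\tau)\simeq\delta$. Dividing (8) by the same identity for the extreme pair gives

$$\bar\theta_j'-\bar\theta_l'=\big(1+\rho_t(\bar\theta_j+\bar\theta_l-1)+\tilde O(\delta^2)\big)(\bar\theta_j-\bar\theta_l)+\tilde O(s/\delta).\tag{9}$$

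Take $l$ to be the minimizer. This shows that a center with $\bar\theta_j<3/4$ stays below $3/4$ and reaches $\bar\theta_j=\tilde O(s/\delta^2)$ within $\tilde O(1/\delta)$ steps.

While two centers both have $\bar\theta\ge3/4$, the factor in (9) is at least $1+n^{-0.06}$, and Lemma 4 applies to them. By (8), Lemma 3 applies to $Z=\bar\theta_j-\bar\theta_l$ with $\beta=s/\delta$. The randomness of $W'$ goes into $\epsilon_t$. So, except with probability $n^{-0.02}$, one of the two falls below $3/4$ within $n^{0.15}$ steps.

Take a union bound over the pairs. Within $2n^{0.15}$ steps, exactly one center, the leader, has $\bar\theta=1$, and the followers have diameter $D=\tilde O(s/\delta)$. Let $w_f$ be the centroid of all the followers' points, and let $X$ be the leader's center minus $w_f$. The stage ends with

$$X=W\hat u+\tilde O(n^{-0.1}),\qquad W\simeq n^{-0.05},\qquad D=\tilde O(n^{-0.45}).\tag{10}$$

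The total failure probability is at most $k^2n^{-0.02}$. The next two stages exclude only negligible events.

### B.4 Growth

In this subsection we number the pool components $1,\dots,m$, and $\mathbb E$ refers to their population mixture. Write

$$X=\alpha\Big(e_1-\sum_{a\ge2}\omega_ae_a\Big)+X_\perp,\qquad\sum_{a\ge2}\omega_a=1,$$

where $X_\perp$ is orthogonal to all zero-sum combinations of $e_1,\dots,e_m$. Let $\mu$ be the leader's fraction of the pool points. We show that every step taken with $\alpha\le L^{-1.25}$ preserves

$$z\text{ is }r\text{-exact},\qquad\mu\asymp1/m,\qquad\omega_a\ge0,\qquad|X_\perp|\le n^{-0.04}\alpha,\qquad D\le n^{-0.39}\alpha.\tag{11}$$

This holds initially by (10) and Lemma 1.

Under (11) the centers are $r$-separated. The quantity $G=(F_r-b)/M$ increases with time and equals $\mu(1-\mu)|X|^2/2+O(D^2)\asymp\alpha^2/m$. So $\alpha\ge n^{-0.05}/\tilde O(1)$ throughout.

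Let $B$ be the cost of giving the settled components to their centers and all other points to $w_f$. Then $b=B-M\mu|X|^2/2+O(D^2)$. Giving component 1 to the leader saves at least $c\alpha/k$ relative to $B$, so the gap is at least $c\alpha/k$.

**Temperature.** Put

$$g(x)=X\cdot(x-w_f)-|X|^2/2,\qquad q(x)=\frac{e^{g(x)/\tau}}{m-1+e^{g(x)/\tau}}.$$

At temperatures $\simeq1$, we may merge the followers at $w_f$ and pass to the population, with errors $\tilde O(n^{-0.39})$. The leader's Gibbs weight is then $q$. Since $w_f=\bar x-\mu X$, we have $\mathbb Eg=(\mu-\frac12)|X|^2$ up to these errors. The equation that determines the temperature becomes

$$\mathbb E[(q-1/m)\,g]=\Big(\frac\mu2+\frac{1-2\mu}{2m}\Big)|X|^2\asymp\frac{\alpha^2}m.$$

The integrand is nonnegative. We compare the two sides at two trial temperatures.

- At $\tau_1=C\max(L^{-3},\alpha)$, the left side is $O(\mathbb Eg^2/(m\tau_1))$, and $\mathbb Eg^2=O(L^{-3}\alpha^2+\alpha^4)$. For large $C$ the left side is too small.
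- At the temperature $\tau_2$ with $e^{\alpha/\tau_2}-1=Cm\alpha$, component 1 contributes at least $cC\alpha^2/m$, because $g=\alpha(1+o(1/L))$ on most of it. For large $C$ the left side is too large.

Both trial temperatures are $\simeq1$ and below $L^{-1.1}$, so $\tau_2<\tau<\tau_1$. The next labeling is therefore $r$-exact, and $y=\alpha/\tau$ satisfies

$$c\min(1,\alpha L^3)\le y\le L,\qquad(e^y-1)/m=O(\alpha).\tag{12}$$

**The update.** Put $y_1=y$ and $y_a=-y\omega_a$ for $a\ge2$. The mean of $q$ on component $a$ is $f(y_a)$. Here $f(t)$ is the expectation of the logistic function at a Gaussian argument with mean $t-\log(m-1)+o(1)$ and standard deviation $O(\sigma y)$. The offset and the standard deviation do not depend on $a$ or $t$. By (12), for $t\le y$, the function $f$ and its first three derivatives all equal $(1+o(1))e^t/m$.

Up to errors $\tilde O(n^{-0.39})$, Gaussian integration by parts gives $\mu'=\sum_ap_af(y_a)$ and

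$$X'=\frac{\sum_ap_a(f(y_a)-\mu')\,e_a+\sigma^2\,\mathbb E[q(1-q)]\,X/\tau}{\mu'(1-\mu')}.\tag{13}$$

We have $\mu'\sim1/m$. Also $\sum_ap_ay_a=y\sum_{a\ge2}\omega_a(p_1-p_a)\ge\gamma y$, so convexity gives $\mu'\ge f(0)+f'(0)\gamma y$. Hence each coordinate $a\ge2$ of the zero-sum part of (13) is at most $-\alpha/\tilde O(1)$. This dominates the errors, so $\omega_a'\ge0$. Using $\mathbb E[q(1-q)]\le\mu'(1-\mu')$, we also obtain

$$\alpha'=O(\alpha+\sigma^2L),\qquad\alpha'\omega_a'=O(L^{-3}),\qquad|X_\perp'|\le\frac{\sigma^2}\tau|X_\perp|+\tilde O(n^{-0.39}).\tag{14}$$

It remains to compare the growth of $X$ with the growth of $D$. The comparison is delicate when $p_1$ and $p_2$ are close, so we measure $X$ with the eigenvector of slightly shifted weights.

Let $\epsilon$ be $C/m$ times the smallest integer power of $L$ that is at least $\sqrt{mG}$. Then $\epsilon$ is at least a large constant times $\alpha/m$, and $\epsilon=O(L\alpha/m)$. By (12),

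$$\epsilon=o(\min(y,1)/m).\tag{15}$$

Apply Lemma 1 to $p^*=p+\epsilon(e_1-e_2)$, and write $\lambda^*,u,\nu$ for the result. Define

$$\varsigma=1-\nu_2\omega_2,\qquad\Gamma=\varsigma y+(e^y-1-y).$$

Then $\varsigma\ge\max(1-\nu_2,1-\omega_2)$ and $\alpha/\tilde O(1)\le\Gamma=o(m)$. By Lemma 1,

$$\epsilon,\quad p_1-p_2,\quad p\cdot u\quad\text{and}\quad\frac1y\sum_ap_ay_a\quad\text{are all }O(\varsigma/m).\tag{16}$$

**The leader's multiplier.** Put $\psi_a=(f(y_a)-f(0))/f'(0)$ and $c_f=f''(0)/(2f'(0))\sim1/2$. By Taylor's theorem, $0\le\psi_a-y_a\le c_fy_a^2$ for $a\ge2$, and

$$c_fy^2+c\,(e^y-1-y-y^2/2)\le\psi_1-y\le C(e^y-1-y).$$

Lemma 1 gives $1-\sum_{a\ge2}\nu_a\omega_a^2\ge\sum_{a\ge2}\omega_a(1-\nu_a)\ge c\varsigma$. The eigenvalue equation then yields

$$\operatorname{Cov}_{p^*}(u,\psi)=\lambda^*\,u\cdot\psi\ge\lambda^*\,u\cdot X/\tau+c\min(y,1)\,\Gamma/m.\tag{17}$$

Let bars denote means under $p$. By (16), $\bar\psi=O(\Gamma/m)$, and

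$$\operatorname{Cov}_{p^*}(u,\psi)-\operatorname{Cov}_p(u,\psi)=\epsilon\big[(1-\bar u)(\psi_1-\bar\psi)+(\nu_2+\bar u)(\psi_2-\bar\psi)-\epsilon(1+\nu_2)(\psi_1-\psi_2)\big].$$

The bracket is $O(\Gamma)$, by (16) and because $\psi_1+\nu_2\psi_2=O(\Gamma)$. So (15) shows that the lower bound in (17) also holds for $\operatorname{Cov}_p(u,\psi)$.

Next, $\mathbb E[q(1-q)]=\sum_ap_af'(y_a)\ge f'(0)$ by Jensen's inequality. Therefore (13) gives

$$u\cdot X'\ge\frac{f'(0)}{\mu'(1-\mu')}\Big(\operatorname{Cov}_p(u,\psi)+\sigma^2\,u\cdot X/\tau\Big)-\tilde O(n^{-0.39}).$$

We have $\mu'-f(0)=f'(0)\bar\psi=O(\Gamma/m^2)$ and $f'(0)=f(0)(1-f(0))-O(\sigma^2y^2/m^2)$. So the prefactor is at least $1-O(\Gamma/m)$. Since $\sigma^2+\lambda^*=O(L^{-3})$ and $y\le L$, this loss is smaller than the last term of (17). So is the additive error. We conclude that

$$\frac{\tau\;u\cdot X'}{u\cdot X}\ge\sigma^2+\lambda^*+\frac{c\,\Gamma}{mL}.\tag{18}$$

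**The followers' multiplier.** Up to the same errors, the Jacobian of $\Phi$ among the followers is $\Sigma_f/\tau$, where $\Sigma_f$ is the covariance under the weight $1-q$. This weight is log-concave, so each reweighted component has covariance at most $\sigma^2I$.

The reweighted components have weights $\tilde p_a=p_a(1-f(y_a))/(1-\mu')$ and means

$$e_a-\frac{\sigma^2X}\tau\cdot\frac{f'(y_a)}{1-f(y_a)}.$$

After a common translation, these means differ from the $e_a$ by $O(\sigma^2y(e^y-1)m^{-3/2})$ in root mean square. Hence $\Sigma_f$ has top eigenvalue at most $\sigma^2+\lambda(\tilde p)+O(\Gamma/m^2)$.

Put $\Delta=p_1-\tilde p_1$. By (12), $0\le\Delta=O(\alpha/m)$, so $\Delta\le\epsilon$. The $\ell_1$ distance from $\tilde p$ to $p-\Delta(e_1-e_2)$ is at most

$$C\sum_{a>2}p_a|f(y_a)-\mu'|\le C(\mu'-f(0))+\frac{Cy(1-\omega_2)}{m^2}=O(\Gamma/m^2).$$

The function $\lambda$ is Lipschitz in that distance.

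Now let $\lambda_t=\lambda(p+t(e_1-e_2))$ and $t_0=-(p_1-p_2)/2$. The matrix $K(p+t(e_1-e_2))$ is an affine function of $t$ minus $t^2(e_1-e_2)(e_1-e_2)^\top$. So $\lambda_t+2(t-t_0)^2$ is convex. Exchanging the first two coordinates shows that it is symmetric about $t_0$. Since $|\Delta+t_0|\le\epsilon-t_0$, we get

$$\lambda_{-\Delta}\le\lambda^*+4\epsilon(p_1-p_2+\epsilon)=\lambda^*+O(\Gamma/m^2)$$

from (15) and (16). Together with (3), this gives

$$\tau D'\le\big(\sigma^2+\lambda^*+O(\Gamma/m^2)\big)D+\tilde O(s).\tag{19}$$

**Closing the induction.** Since $m\ge L^3$, (18) and (19) show that $R=D/(u\cdot X)$ satisfies

$$R'\le\big(1-\alpha/\tilde O(1)\big)R+\tilde O(s/\alpha)\le\max\big(R,\tilde O(n^{-0.4})\big).$$

In the same way, (14) shows that $|X_\perp|/(u\cdot X)$ cannot increase beyond the larger of its current value and $n^{-0.3}$. By (10), the two ratios start at $\tilde O(n^{-0.4})$ and $\tilde O(n^{-0.05})$.

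The vector $u$ changes only when $\epsilon$ does. This happens $O(L/\log L)$ times, because $G$ is monotone. Each change costs a factor of at most 2, since $\alpha\le u\cdot X\le2\alpha$. The total cost is $n^{o(1)}$, so (11) persists.

The stage ends when $\alpha$ first exceeds $L^{-1.25}$. By (14), $\alpha\asymp L^{-1.25}$ at that time. From then on,

$$b\le F_r-cL^{-2.5}/k.\tag{20}$$

### B.5 Capture

We return to the numbering $1,\dots,k$ and give the leader the index $r+1$. Call the $m-1$ components $a>r+1$ *free*. The *height* of a center $j\le r+1$ is $\alpha_j=w_j\cdot e_j$. Set $\alpha_j=0$ for followers, and now write $\alpha=\alpha_{r+1}$. Put $\zeta=L^{-2.75}$ and $\tau_0=L^{-2.5}$.

Labelings need no longer be $r$-exact. We maintain instead the following conditions, which hold initially by (11) and (14).

- **(H1)** $\|w_j\|\le2$, and every coordinate $w_j\cdot e_a$ other than a height is at most $\zeta$ in absolute value.
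- **(H2)** $|\alpha_j-1|\le0.001$ for $j\le r$, and $\alpha\le1.001$.
- **(H3)** No cluster is empty, the leader has $O(n/k)$ points, and $D\le n^{-0.38}$.
- **(H4)** $\alpha\ge L^{-1.3}$.

By (D1), (H1) and $d\ge L^3$, every point of component $a$ has scores

$$\phi_j(x_i)=\alpha_j\mathbf 1\{a=j\}-\alpha_j^2/2+O(\zeta).\tag{21}$$

Define $B\ge F_r$ as in B.4. Moving the points of the leader and the followers to $w_f$ costs $O((\alpha^2+\zeta)/k)$, because the centers are centroids. By (21), the resulting labeling costs at least $B$. Using only (H1)–(H3), we obtain

$$b\ge B-O((\alpha^2+\zeta)/k).\tag{22}$$

**Low temperature.** At temperature $\tau_0$, each component $a\le r+1$ goes to its own center, up to negligible weight. Free points give the leader weight at most $2/m$. The Gibbs cost at $\tau_0$ is therefore at most $B-c\alpha/k+O(\alpha^2/k)$.

By (22), there is a constant $c_1>0$ such that this cost is below $b-c\alpha/k<v$ whenever $\alpha<c_1$. In that case $\tau>\tau_0$, and the gap is at least $c\alpha/k$.

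If $\alpha\ge c_1$, the centers are $(r+1)$-separated. Either $z$ is already an $(r+1)$-start, or it uses a forbidden label and the gap is at least $c/n$. If moreover $\tau\le\tau_0$, Lemma 2 with $r+1$ in place of $r$ shows that the next labeling is an $(r+1)$-start.

It remains to show that a step with $\tau>\tau_0$ preserves (H1)–(H4).

**High temperature.** At temperatures of at least $\tau_0$, the error in (21) changes each Gibbs weight by a factor $1+o(1)$. Up to such factors, the normalizer is smallest on the free components. So on any component other than its own, the weight of a center is at most $1+o(1)$ times its weight on each free component, and it is at most $2/m$. Here followers have no component of their own.

Let $P_{aj}$ be the fraction of the Gibbs mass of center $j$ that comes from component $a$. It follows that

$$P_{aj}=O(1/m)\quad\text{unless }a=j\le r+1.\tag{23}$$

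Each center has nearly the largest weight on some component, so all masses are at least $c/k^2$.

Define the *leak* as the Gibbs mass that settled components give to centers other than their own. Relative to $B$, each unit of leak costs at least $0.49$. Apart from $\tilde O(D)$, the only savings come from the leader. They are at most $0.51$ per unit of mass on component $r+1$, and $O(\zeta/k)$ in total on the free components. At any temperature in $[\tau_0,\tau]$ the Gibbs cost is at most $v<B$, so

$$\text{leak}\le C\cdot(\text{leader's mass on component }r+1)+o(1/k)=O(1/k).\tag{24}$$

*If $r\ge1$, then $1/\tau\ge1.9\log k$.* Otherwise (24) holds at inverse temperature $1.9\log k$. There are two cases.

- If $r\le k/2$, each center $j\le r+1$ has weight at most $2k^{0.95}/(m-1)=o(1)$ on its own component. The leak is then at least $c/k$, while (24) bounds it by $o(1/k)$.
- If $r>k/2$, each settled point gives the other settled centers total weight at least $ck\cdot k^{-1.92}$. The leak is then at least $ck^{-0.92}$.

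Both cases contradict (24).

Consequently, a settled center $j$ has weight at least $ck^{-0.07}$ on its own component, $O(k^{-1.86})$ on other settled components, and $O(k^{-0.93}/m)$ on pool components. Its mass is at least $ck^{-1.07}$ on its own component and $O(k^{-1.86})$ elsewhere. So $P_{jj}=1-o(1)$.

By (D2), (3) and Gaussian integration by parts under the full mixture,

$$w_j'=\sum_aP_{aj}e_a+\frac{\sigma^2}\tau\sum_l\frac{\mathbb E[q_jq_l]}{\mathbb E[q_j]}(w_j-w_l)+\tilde O(s).$$

The middle term has $\|\cdot\|$-norm at most $4\sigma^2/\tau_0=o(\zeta)$. With (23) and $P_{jj}=1-o(1)$, this proves (H1) and (H2) for the new centers. It also gives $\alpha'\ge-o(\zeta)$.

The leader receives mass $O(1/k)$ from its own component, $O(1/k)$ from the free components, and $O(1/k)$ from the leak. On a segment between two followers, the weights that define $\Phi$ are constant on each component up to a factor $1+o(1)$, and they satisfy (23). The Jacobian of $\Phi$ there has norm $O((1/m+\sigma^2)/\tau_0)=o(1)$. So $D'\le D/2+\tilde O(s)$, which proves (H3).

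Finally, apply (22) to the new state and compare it with (20). This gives $\alpha'^2+\zeta\ge cL^{-2.5}$, which implies (H4). The Proposition is proved. $\blacksquare$

### B.6 End of the Proof

Apply the Proposition in successive rounds. The total failure probability is at most $k^3n^{-0.02}+O(1/n)\le n^{-0.01}$. This proves part 1.

Let $r=\max(0,\lfloor k-L^3\rfloor)$. The values $b_t$ decrease, so every iterate after the $r$-start satisfies

$$F(w^t)\le F_r\le\sigma^2d/2+O(L^3/k).\tag{25}$$

The second inequality comes from using the centers $e_1,\dots,e_r$ and $0$.

For the matching lower bound, consider any centers of norm $\tilde O(1)$. This includes all iterates and a global minimizer. By (D2),

$$F(w)=\frac{\sigma^2d}2+\sum_a\pi_a\varepsilon_a+\tilde O(s),\qquad\varepsilon_a=\mathbb E\min_j\Big(\frac{|w_j-e_a|^2}2-\sigma\xi\cdot(w_j-e_a)\Big).$$

The maximum of $k$ standard Gaussians has second moment $O(L)$, so $\varepsilon_a\ge\frac14\min_j|w_j-e_a|^2-O(\sigma^2L)$. There are three kinds of means.

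- An uncovered mean has $\varepsilon_a\ge c$.
- Suppose a covered mean has only one center within distance $1/2$. That center attains the minimum except with negligible probability, so $\varepsilon_a\ge-n^{-1}$.
- Every other mean has at least two centers within distance $1/2$, and has $\varepsilon_a\ge-o(1)$. The $k$ balls of radius $1/2$ are disjoint and there are $k$ centers, so these means are no more numerous than the uncovered ones.

Therefore

$$F(w)\ge\frac{\sigma^2d}2+\frac ck\cdot\#\{\text{uncovered means}\}-\tilde O(s).\tag{26}$$

Together, (25) and (26) prove part 2. $\blacksquare$

## C. Proof of Theorem 3

Let $n_a$ be the size of component $a$, and let $n_{aj}$ count its points with initial label $j$. Put $Z_{aj}=ks(n_{aj}-n_a/k)$. Given the sizes, the rows of $Z$ are independent and their entries have variance $\asymp1$.

Expand the first centroids around the overall mean. With probability $1-o(1)$, every point of component $a$ has, up to a term that does not depend on $j$, the score

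$$s\big(Z_{aj}+R_{aj}+O(\sigma dL)\big),\qquad R_{aj}=-\sum_{a'}Z_{a'j}\big(\pi_a+\pi_{a'}-|\pi|^2\big).$$

Each difference between two entries in a row of $Z+R$ is a sum of independent terms, with total variance $\asymp1$. By the Berry–Esseen bound, it is $O(\sigma dL)$ in size with probability $O(\sigma dL)+\tilde O(s)$. A union bound over $k^3$ triples shows that, with probability $1-o(1)$, the second labeling gives each component entirely to one center.

Each $R_{aj}$ has variance $O(1/k)$. By Bernstein's inequality, $\max|R_{aj}|\le k^{-1/3}$ with probability $1-o(1)$. So component $a$ can go to center $j$ only if $Z_{aj}$ is within $2k^{-1/3}$ of its row maximum.

This event has probability $(1+o(1))/k$. Indeed, the Berry–Esseen bound replaces the row by independent Gaussians with equal variance, up to a common shift. Shifting one of them by $O(k^{-1/3})$ changes the density by a factor $1+o(1)$, outside a set of probability $o(1/k)$.

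Choose one maximizer in each row, breaking ties at random. These choices are independent and uniform, so they miss $(1/e-o(1))k$ centers. By Markov's inequality there are only $o(k)$ other nearly maximal entries. Hence, with probability $1-o(1)$, at least $k/3$ clusters of the second labeling are empty.

Each nonempty cluster now has center $\sum_aP_ae_a+\tilde O(s)$, where $P$ is $\pi$ conditioned on the components in the cluster. Since $\pi_1\le2\pi_k$, the score of such a component $a$ at its own center is, up to $o(k^{-2})$,

$$P_a-\tfrac12|P|^2=\tfrac12\sum_{a'}P_{a'}(2P_a-P_{a'})\ge\tfrac12P_a^2\ge\frac1{8k^2}.$$

Its score at every other center, including those at the origin, is at most $o(k^{-2})$. So the gap is zero and the algorithm stops.

A center covers at most one mean, and the origin covers none. At least $k/3$ means are therefore uncovered. The bound on the objective follows from (26) and $\min F\le\sigma^2d/2+\tilde O(s)$. $\blacksquare$
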